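# FINDING THE BEST ORDER FOR CYCLIC COORDINATE DESCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed of cyclic coordinate descent (CCD) on a convex quadratic depends on the order of the coordinates. For M-matrices with a bipartite graph the best order is known, and it makes CCD more than twice as fast as randomized coordinate descent (RCD). In this paper, we determine how well the best order can be approximated for a general positive definite Hessian of dimension $n$. For every $\epsilon>0$, it is NP-hard to distinguish problems on which some order is more than twice as fast as RCD from problems on which every order is $n^{2-\epsilon}$ times slower than RCD. In particular, deciding whether some order outperforms RCD is NP-complete. The exponent 2 is optimal, since an order whose asymptotic rate is within a factor $2n^2$ of the best can be found in polynomial time. For M-matrices with an arbitrary graph, we also identify the improvement that the best order guarantees. It is determined by the circular chromatic number of the graph.

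## 1. Introduction

We study coordinate descent with exact line search for the problem

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TAx, \tag{1.1}$$

where $A$ is positive definite. The *cyclic coordinate descent* (CCD) method, also known as the Gauss–Seidel method, visits the coordinates repeatedly in a fixed order. The *randomized coordinate descent* (RCD) method samples them independently [13]. The rate of RCD is given by a single eigenvalue, whereas CCD has a rate for each of the $n!$ orders.

The question of which order to use goes back to Young [21] and Varga [18]. Gürbüzbalaban, Ozdaglar, Parrilo and Vanli [6] connected it to the comparison with RCD. They proved that on M-matrices every order outperforms RCD, and that a consistent order, when one exists, is optimal and more than twice as fast as RCD (see also [7]). Consistent orders exist only when the graph of $A$ is bipartite. This leaves two questions: for which Hessians does some order outperform RCD, and how can a best order be found?

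The available general results bound the rate but do not compare it with the best rate for the given matrix. Sun and Ye [17] showed that CCD is at most $\mathcal O(n^2)$ times slower than RCD, and found a matrix on which all orders attain this gap. Oswald and Zhou [14] used the paving theorem to show that some order removes a logarithm from the classical estimate. For Gibbs sampling, He et al. [8] gave models in which different orders differ polynomially, and Kwon [11] recently gave sharp comparisons with random sampling for the contraction over one sweep. We are not aware of an earlier hardness result for choosing the order that optimizes the rate.

We prove the following.

- It is NP-hard to distinguish Hessians for which some order attains the rate of a consistent order from Hessians for which *every* order is $n^{2-\epsilon}$ times slower than RCD (Theorem 4.3). Thus, unless P = NP, no efficiently checkable condition characterizes when CCD can outperform RCD. This holds even for conditions allowed to err across nearly the whole gap of [17].
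- A derandomized shuffle finds an order within a factor $2n^2$ of the best rate (Theorem 4.5). Hence the exponent in the hardness result is optimal.
- For M-matrices whose graph has circular chromatic number $\chi_c$, the factor 2 of [6] is replaced by exactly $\chi_c/(\chi_c-1)$ in the worst case (Corollary 4.8).

Our hard instances are small perturbations of the all-ones matrix, as are the examples in [17, 19]. The analysis reduces the rate on these matrices to a count of crossings in the order. The form of the result, a perfect solution against an almost worst possible one, resembles the hardness of discrepancy minimization [3]. The reduction is self-contained and does not use the PCP theorem.

**Outline:** Section 2 defines the methods. Section 3 relates the rate of an order to a matrix norm and gives an example in which two orders differ by a factor of order $n^2$. Section 4 contains the main results, and Section 5 concludes.

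**Notation:** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\rho(\cdot)$ for the spectral radius. The norm $\|x\|_A=(x^TAx)^{1/2}$ and its induced matrix norm share the same symbol. The vector $\mathbf 1$ has all entries equal to one, $J=\mathbf 1\mathbf 1^T$, and $\succeq$ is the semidefinite order. Inputs to algorithms are rational.

## 2. Coordinate Descent Methods

A diagonal change of variables does not affect the rate of either method, so we normalize as follows.

**ASSUMPTION 1.** *The matrix $A$ is symmetric positive definite with unit diagonal, and $n\ge2$. Its smallest and largest eigenvalues are $\mu$ and $\Lambda$.*

Note that $1\le\Lambda\le n$. Updating coordinate $i$ replaces $x$ by $x-(Ax)_ie_i$, and an epoch consists of $n$ updates. Given an order $\pi$, we write $j\prec i$ if $j$ is updated before $i$. Let $(L_\pi)_{i,j}=-A_{i,j}$ if $j\prec i$, and let the other entries of $L_\pi$ be zero. Then $A=I-L_\pi-L_\pi^T$, and an epoch of CCD multiplies the iterate by

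$$C_\pi=(I-L_\pi)^{-1}L_\pi^T. \tag{2.1}$$

An epoch of RCD with uniform sampling multiplies the expected iterate by $R=(I-A/n)^n$.

## 3. Comparison of the Convergence Rates of Different Orders

### 3.1. Asymptotic Convergence Rates

Following [6], we measure the methods by

$$\mathcal R(C_\pi)=-\log\rho(C_\pi),\qquad \overline{\mathcal R}(R)=-\log\rho(R)=-n\log\Big(1-\frac\mu n\Big)\ge\mu .$$

A larger rate means a faster method. The best rate is $\mathcal R^*(A)=\max_\pi\mathcal R(C_\pi)$. For a consistent order, $\rho(C_\pi)=(1-\mu)^2$, so that for $\mu<1$,

$$\frac{\mathcal R(C_\pi)}{\overline{\mathcal R}(R)}=2\nu_n,\qquad\text{where}\quad \nu_n=\frac{\log(1-\mu)}{n\log(1-\mu/n)}>1 .$$

We use the following *dyadic splitting* twice. Halve the interval $\{1,\dots,n\}$ repeatedly. After $d=\lceil\log_2n\rceil$ rounds only singletons remain, and each pair of indices has been separated in exactly one round. The off-diagonal positions of a matrix are thereby divided into $d$ levels. Each level consists of rectangles $I_1\times I_2$ and $I_2\times I_1$, where the intervals $I_1\cup I_2$ are pairwise disjoint.

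The next lemma collects known facts. Part (i) is a case of the Xu–Zikatanov identity [20], and part (iii) is a form of a theorem of Kahan [10]. Appendix A gives the proofs.

**LEMMA 3.1.** *Suppose Assumption 1 holds, and let $W=A^{-1/2}(L_\pi^T-L_\pi)A^{-1/2}$.*

*(i) We have $\|C_\pi\|_A^2=\gamma_\pi/(1+\gamma_\pi)$, where*

$$\gamma_\pi=\|A^{-1/2}L_\pi\|^2=\max_{x\ne0}\frac{\|L_\pi^Tx\|^2}{x^TAx}.$$

*(ii) As $\lambda$ runs over the eigenvalues of $C_\pi$, the number $\xi=(1+\lambda)/(1-\lambda)$ runs over those of $A^{-1}+W$. Moreover,*

$$0<\operatorname{Re}\xi\le\frac1\mu,\qquad 1-|\lambda|^2=\frac{4\operatorname{Re}\xi}{|\xi+1|^2},\qquad \sum\xi=\operatorname{tr}A^{-1}.$$

*(iii) One of these eigenvalues satisfies $|\operatorname{Im}\xi|\ge\|W\|-d/\mu$.*

### 3.2. A Motivating Example

Let $E$ be a nonzero subspace of $\mathbf 1^\perp\subset\mathbb R^n$, with orthogonal projector $P$. Put $\delta=n^{-5}$ and

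$$Q=\delta\big(P+n^2(I-P)\big),\qquad A_E=J+Q-\tfrac12(\mathbf 1q^T+q\mathbf 1^T), \tag{3.1}$$

where $q_i=Q_{i,i}$. For an order $\pi$, let $T_\pi$ have entry 1 at $(i,j)$ if $j\prec i$, and 0 otherwise. Define

$$t(\pi)=\|PT_\pi P\|.$$

The following proposition gives one condition under which an order is fast on $A_E$ and one under which it is slow.

**PROPOSITION 3.2.** *The matrix $A=A_E$ satisfies Assumption 1, and $A\succeq\frac34\delta I$.*

*(i) Suppose the coordinates are partitioned into groups of size at most $K$, where $K\ge2$, and every vector in $E$ sums to zero on each group. If $\pi$ updates the members of each group consecutively, then*

$$\|C_\pi\|_A\le1-\frac{\delta}{4K^2}.$$

*(ii) If $t(\pi)\ge4d$, then*

$$\rho(C_\pi)\ge1-\frac{6\delta}{t(\pi)^2}.$$

*Proof.* The diagonal entries of $A$ equal one. Since $\|Q\|\le n^{-3}$, we have $\|q\|^2\le\delta$, and so

$$A=(\mathbf 1-q/2)(\mathbf 1-q/2)^T+Q-\tfrac14qq^T\succeq\tfrac34Q\succeq\tfrac34\delta I. \tag{3.2}$$

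We drop the subscript $\pi$. The entries of $A-J$ have modulus at most $2n^{-3}$. Bounding operator norms by Frobenius norms gives

$$\|L+T\|\le1,\qquad \|(L^T-L)-(T-T^T)\|\le1. \tag{3.3}$$

(i) The entry $(T^Tx)_j$ is the sum of $x_i$ over the coordinates that follow $j$. For $x\in E$, later groups contribute zero to this sum. Thus $T^T$ acts on $E$ as a block diagonal matrix of norm at most $K-1$. We also have $\|T\|\le n-1$. For arbitrary $x$, (3.3) and the Cauchy–Schwarz inequality now give

$$\|L^Tx\|^2\le\big(K\|Px\|+n\|(I-P)x\|\big)^2\le\frac{K^2+1}{\delta}\,x^TQx .$$

By (3.2), $1+\gamma\le1+4(K^2+1)/(3\delta)\le2K^2/\delta$. Lemma 3.1(i) yields $\|C\|_A^2\le1-\delta/(2K^2)$, which implies the claim.

(ii) Write $t=t(\pi)$. Since $T+T^T=J-I$ and $PJ=0$, we have $P(T-T^T)P=2PTP+P$. Also, $x^TAx=\delta\|x\|^2$ for $x\in E$. Therefore

$$\delta\|W\|\ge\|P(L^T-L)P\|\ge2t-2 .$$

By Lemma 3.1 and (3.2), some $\xi$ satisfies

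$$|\operatorname{Im}\xi|\ge\frac{2t-2-4d/3}{\delta}\ge\frac t\delta,\qquad \operatorname{Re}\xi\le\frac4{3\delta}.$$

The corresponding eigenvalue of $C$ has $1-|\lambda|\le1-|\lambda|^2\le16\delta/(3t^2)$. ∎

For example, let $n=2p$ with $p$ even, and let $E$ be spanned by the vectors $e_a-e_{a+p}$, $1\le a\le p$. Think of these as chords joining $a$ to $a+p$. In the order $(1,p+1,2,p+2,\dots)$ no chords cross, and part (i) gives $1-\rho(C_\pi)\ge\delta/16$.

In the order $(1,2,\dots,n)$ all chords cross. In the normalized chord basis, every entry of $PT_\pi P$ below the diagonal equals $1/2$, so $t(\pi)\ge n/8$. For large $n$, part (ii) gives $1-\rho(C_\pi)\le384\delta/n^2$.

The two rates differ by a factor $\Omega(n^2)$. Here the good order is easy to see. We next construct subspaces for which finding it requires solving a satisfiability problem.

## 4. The Best Deterministic Order

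### 4.1. Hardness for Positive Definite Matrices

#### 4.1.1. Construction & Properties

We first encode a 3-CNF formula in a sparse homogeneous linear system. The signed tables in the proof are related to the super-assignments used by Dinur [4], and the use of short lists of local assignments is related to the work of Barto and Kozik [2].

**LEMMA 4.1.** *From a 3-CNF formula $\varphi$, one can construct in polynomial time a matrix $H\in\{0,\pm1\}^{m\times N}$, with at most three nonzero entries in each row, and an involution $i\mapsto\bar i$ of $\{1,\dots,N\}$, with the following properties.*

*(i) If $\varphi$ is satisfiable, some $b\in\{0,1\}^N$ satisfies $Hb=0$ and $b_i+b_{\bar i}=1$ for all $i$.*

*(ii) If $\varphi$ is unsatisfiable, the only $y\in\{-3,\dots,3\}^N$ with $Hy=0$ is $y=0$.*

*Proof.* We may assume that $\varphi$ has at least one clause. Introduce an unknown $y_h$ for each $\{0,1\}$-valued function $h$ of the variables of $\varphi$ that depends on at most 23 of them. Let $\bar h=1-h$. Impose two kinds of equations:

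- $y_{h+h'}=y_h+y_{h'}$, whenever $h,h'$ are nonzero, $hh'=0$, and together they depend on at most 23 variables;
- $y_h=0$, whenever there is a clause violated by all assignments on which $h=1$. This includes the zero function.

The system has polynomial size. If $x$ satisfies $\varphi$, then $b_h=h(x)$ proves (i).

For (ii), suppose $y\ne0$ is a solution with entries in $\{-3,\dots,3\}$. We construct a satisfying assignment. For a set $U$ of at most 23 variables and $\sigma\in\{0,1\}^U$, let $p_U(\sigma)$ be the value of $y$ on the indicator of $x_U=\sigma$. If $h$ depends only on $U$, the equations give

$$y_h=\sum_{\sigma:\,h(\sigma)=1}p_U(\sigma). \tag{4.1}$$

In particular, $p_U$ is the marginal of $p_{U'}$ when $U\subset U'$.

Call $\sigma$ an *atom* of $U$ if $p_U(\sigma)\ne0$, and let $s(U)$ be the number of atoms. By (4.1), the positive entries of $p_U$ sum to at most 3 and the negative entries to at least $-3$. They are integers, so $s(U)\le6$. Every atom of $U$ extends to an atom of $U'\supset U$, so $s$ is nondecreasing.

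Since $y\ne0$, some set has an atom. At most five variables suffice to distinguish this atom from the others. Taking the marginal on these variables gives a set $U$ with $|U|\le5$ and $s(U)\ge1$.

As long as adding at most three variables to $U$ increases $s(U)$, add them. This happens at most five times. We end with $|U|\le20$ and

$$s(U\cup V)=s(U)\ge1\qquad\text{whenever }|V|\le3 .$$

Hence each atom of $U$ extends to exactly one atom of $U\cup V$.

Fix an atom $\sigma$ of $U$. For each variable $j$, let $x_j$ be its value in the unique atom of $U\cup\{j\}$ extending $\sigma$. Consider a clause with variable set $V$, and let $\sigma'$ be the unique atom of $U\cup V$ extending $\sigma$. The second kind of equation forces $\sigma'$ to satisfy the clause. For $j\in V$, the restriction of $\sigma'$ to $U\cup\{j\}$ is an atom, because $\sigma'$ is the only nonzero term in the corresponding marginal sum. Thus $\sigma'$ agrees with $x$ on $V$, and $x$ satisfies every clause. ∎

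We now connect many copies of this system along the cube-connected cycles network. For an integer $k\ge3$, let $X=\{0,1\}^{\mathbb Z_k}\times\mathbb Z_k$ and $p=|X|=k2^k$. Define two permutations of $X$ by

$$\alpha(w,j)=(w,j+1),\qquad \beta(w,j)=(w\oplus e_j,j).$$

Their orbits have sizes $k$ and 2, respectively.

The coordinates of our problem are indexed by $X\times\{1,\dots,N\}$, so their number is $n_0=pN$. For a vector $a\in\mathbb R^N$, let $\bar a_i=a_{\bar i}$. For each $u\in X$ and each row $a$ of $H$, define two *test vectors*

$$(e_u-e_{\alpha u})\otimes a,\qquad (e_u-e_{\beta u})\otimes\bar a. \tag{4.2}$$

There are $2pm$ test vectors, counted with repetitions. Each has at most three entries equal to $1$, equally many equal to $-1$, and no other nonzero entries. Let $E\subset\mathbf 1^\perp$ be their span.

The second part of the next lemma adapts Leighton's method [12], which bounds crossing numbers by routing a complete graph through a network.

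**LEMMA 4.2.** *Let $d=\lceil\log_2n_0\rceil$.*

*(i) If $\varphi$ is satisfiable, the coordinates can be partitioned into groups of size at most $kN$ so that every vector in $E$ sums to zero on each group.*

*(ii) If $\varphi$ is unsatisfiable, every order $\pi$ satisfies*

$$t(\pi)\ge\frac{n_0}{(96\,kmN)^2\,d}.$$

*Proof.* (i) Take $b$ from Lemma 4.1. Use the groups $O\times\{i:b_i=0\}$ for the orbits $O$ of $\alpha$, and $O\times\{i:b_i=1\}$ for the orbits $O$ of $\beta$. These groups partition the coordinates.

The first vector in (4.2) sums to zero on a group of the first kind, because $u$ and $\alpha u$ lie in the same orbit of $\alpha$. Its sum on a group of the second kind is a multiple of $a^Tb=0$. For the second vector the two roles are exchanged, and we use $\bar a^T(\mathbf 1-b)=a^Tb=0$.

(ii) Let $z$ be a uniformly random test vector. Let $\psi=e_{(u,1)}-e_{(v,1)}$ be a random chord, with $u,v$ independent and uniform in $X$. We claim that every integer vector $f\in\mathbb Z^{n_0}$ with $\max f-\min f\le3$ satisfies

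$$\Pr(\psi^Tf\ne0)\le4km\,\Pr(z^Tf\ne0). \tag{4.3}$$

To prove this, write $f_u=f(u,\cdot)\in\mathbb Z^N$, and set

$$\eta_\alpha=\Pr(f_u\ne f_{\alpha u}),\qquad \eta_\beta=\Pr(f_u\ne f_{\beta u}).$$

If $f_u\ne f_{\alpha u}$, Lemma 4.1(ii) gives a row $a$ with $a^T(f_u-f_{\alpha u})\ne0$. The same holds for $\beta$ with $\bar a$ in place of $a$. Counting test vectors, we obtain

$$\eta_\alpha+\eta_\beta\le2m\Pr(z^Tf\ne0). \tag{4.4}$$

Next, start at a uniform $u$ and repeat the following $k$ times: apply $\beta$ with probability $1/2$, and then apply $\alpha$. Finally, apply $\alpha$ a uniformly random number of times between 0 and $k-1$. The endpoint $v$ is uniform and independent of $u$.

Conditional on the choices of steps, each point of the path is the image of $u$ under a fixed permutation, and is therefore uniform. The path has at most $2k$ steps of each type. A union bound gives $\Pr(f_u\ne f_v)\le2k(\eta_\alpha+\eta_\beta)$. Together with (4.4), this proves (4.3).

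Now fix an order and write $T=T_\pi$. Take $z,z',\psi,\psi'$ independent, with $z'$ distributed as $z$ and $\psi'$ as $\psi$. The difference between two entries of $Tz'$ is, up to sign, the sum of $z'$ over an interval of the order. It has modulus at most 3, so (4.3) applies to $f=Tz'$. It also applies to $f=T^T\psi$, which up to sign is the indicator of an interval. Using (4.3) for these two vectors and averaging gives

$$\Pr(\psi^TT\psi'\ne0)\le4km\Pr(\psi^TTz'\ne0)\le(4km)^2\Pr(z^TTz'\ne0). \tag{4.5}$$

The four endpoints of $\psi$ and $\psi'$ are distinct with probability at least $1-6/p\ge3/4$. In that case, $\psi^TT\psi'\ne0$ exactly when the endpoints of the two chords alternate in the order. This has conditional probability $1/3$. The left side of (4.5) is therefore at least $1/4$.

Let $Z$ be the matrix whose columns are the test vectors. Since $Z^TTZ$ has integer entries, (4.5) implies

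$$\|Z^TTZ\|_F^2\ge\frac{(2pm)^2}{64k^2m^2}=\frac{p^2}{16k^2}.$$

Each column of $Z$ has at most 6 nonzero entries and each row at most $4m$, all of modulus one. Hence $\|Z\|^2\le24m$. Since $Z=PZ$, we conclude that

$$\|PTP\|_F\ge\frac{p}{96km}. \tag{4.6}$$

It remains to pass to the operator norm. List the coordinates in the order $\pi$ and apply the dyadic splitting to $T$. An all-ones rectangle $I_2\times I_1$ has nuclear norm $\sqrt{|I_1||I_2|}\le|I_1\cup I_2|$. Thus each level has nuclear norm at most $n_0$, and

$$\|PTP\|_F^2\le\|PTP\|\,\|T\|_*\le t(\pi)\,n_0d .$$

Combining this with (4.6) and $p=n_0/N$ finishes the proof. ∎

#### 4.1.2. Convergence Rates

We can now state our main theorem.

**THEOREM 4.3.** *Fix $\epsilon\in(0,1)$. There is a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ to a rational $n\times n$ matrix $A$, satisfying Assumption 1 with a known rational $\mu\ge n^{-8}$, such that the following hold.*

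*(i) If $\varphi$ is satisfiable, some order $\pi$ has $\|C_\pi^\ell\|_A=(1-\mu)^{2\ell-1}$ for all $\ell\ge1$. In particular,*

$$\frac{\mathcal R(C_\pi)}{\overline{\mathcal R}(R)}=2\nu_n>2 .$$

*(ii) If $\varphi$ is unsatisfiable, every order $\pi$ has $\mathcal R(C_\pi)\le\mu/n^{2-\epsilon}$. In particular,*

$$\frac{\mathcal R(C_\pi)}{\overline{\mathcal R}(R)}\le\frac1{n^{2-\epsilon}} .$$

*Proof.* Construct $E$ as above with

$$k=k_0+\big\lceil(12/\epsilon)\log_2(mN)\big\rceil,$$

where $k_0\ge3$ is a sufficiently large constant depending only on $\epsilon$. Then $n_0$ is polynomial in the size of $\varphi$, and $(mN)^6\le n_0^{\epsilon/2}$. The projector $P$ is rational and can be computed in polynomial time.

Put $\delta=n_0^{-5}$, $K=kN$, $\mu=\delta/(8K^2)$, and

$$A=A_E\oplus\begin{bmatrix}1&-(1-\mu)\\-(1-\mu)&1\end{bmatrix}.$$

The dimension is $n=n_0+2$. By Proposition 3.2, the smallest eigenvalue is $\mu$, and $K\le n_0$ gives $\mu\ge n^{-8}$. Every order induces an order on each block, and $C_\pi$ is the direct sum of the two iteration matrices.

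(i) By Lemma 4.2(i) and Proposition 3.2(i), some order makes the energy norm of the first iteration matrix at most $1-2\mu\le(1-\mu)^2$. The iteration matrix $C_2$ of the second block satisfies $C_2^2=(1-\mu)^2C_2$, and its energy norm is $1-\mu$ by Lemma 3.1(i). Taking the larger of the two block norms of $C_\pi^\ell$ proves (i).

(ii) Since $k\le d$, Lemma 4.2(ii) gives $t(\pi)\ge n_0^{1-\epsilon/6}/(96^2d^3)$ for every order of the first block. This exceeds $4d$ when $k_0$ is large. Proposition 3.2(ii) and Lemma 4.2(ii) then yield, for an absolute constant $c$,

$$1-\rho(C_\pi)\le\frac{48K^2\mu}{t(\pi)^2}\le\frac{c\,(mN)^6d^8}{n_0^2}\,\mu\le\frac{c\,d^8}{n_0^{2-\epsilon/2}}\,\mu .$$

For large $k_0$, the last expression is at most $\mu/(2n^{2-\epsilon})$. The claim follows from $-\log\rho\le2(1-\rho)$ for $\rho\in[1/2,1]$. ∎

**COROLLARY 4.4.** *Deciding whether some order satisfies $\mathcal R(C_\pi)>\overline{\mathcal R}(R)$ is NP-complete. Unless P = NP, for no $\epsilon>0$ can a polynomial-time algorithm approximate $\mathcal R^*(A)$ within a factor $n^{2-\epsilon}$, or always find an order with $\mathcal R(C_\pi)\ge\mathcal R^*(A)/n^{2-\epsilon}$.*

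*Proof.* For a real matrix $M$, the number $\rho(M)^2$ is the largest real eigenvalue of $M\otimes M$. Real roots of rational polynomials can be approximated and compared in polynomial time. Thus the rate of a given order can be evaluated and compared with that of RCD, which places the decision problem in NP.

In the two cases of Theorem 4.3, we have $\mathcal R^*(A)>2\mu$ and $\mathcal R^*(A)\le\mu/n^{2-\epsilon}$, respectively. An algorithm for any of the three tasks would distinguish these cases. ∎

**REMARK 1.** The gap is present after finitely many epochs. In case (i), $\mathcal O(1/\mu)$ epochs halve the objective from every starting point. In case (ii), $\|C_\pi^\ell\|_A\ge\rho(C_\pi)^\ell$ shows that every order needs $\Omega(n^{2-\epsilon}/\mu)$ epochs from some starting point. In both cases, RCD halves the expected objective in $\mathcal O(1/\mu)$ epochs [13].

**REMARK 2.** The deterministic-scan Gibbs sampler for a Gaussian distribution with precision matrix $A$ has convergence factor $\rho(C_\pi)$ [16]. Choosing its best scan order is therefore equally hard to approximate.

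### 4.2. A Matching Approximation for Positive Definite Matrices

For the contraction over one epoch, known comparisons [11, 17] already place the relaxation times of all orders within a factor $\mathcal O(n^2)$ of one another. This argument does not extend to asymptotic rates, which can be much larger than $\mu$. For example, after normalization, the matrix $J+\operatorname{diag}(0,1,\dots,1)$ has $\mu\le1/n$, while $\rho(C_\pi)=1/2$ by [15, Proposition 3].

We therefore compare with $\operatorname{tr}A^{-1}$ instead of $\mu$. The idea of averaging $L_\pi L_\pi^T$ over orders appears in [14].

**THEOREM 4.5.** *Suppose Assumption 1 holds. A deterministic polynomial-time algorithm finds an order $\pi$ such that*

$$\mathcal R(C_\pi)\ge-\log\|C_\pi\|_A\ge\frac{\mathcal R^*(A)}{2n\Lambda}\ge\frac{\mathcal R^*(A)}{2n^2}.$$

*Proof.* We may assume $A\ne I$. Let $B=I-A$ and

$$\tau=\operatorname{tr}(A^{-1}B^2)=\operatorname{tr}A^{-1}-n>0 .$$

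Apply Lemma 3.1(ii) to a best order, whose spectral radius is $\rho_*=e^{-\mathcal R^*}$. This gives $\operatorname{tr}A^{-1}\le n(1+\rho_*)/(1-\rho_*)$, or

$$\tau\le\frac{2n}{e^{\mathcal R^*}-1}. \tag{4.7}$$

For any order, $\gamma_\pi$ is at most

$$F(\pi)=\|A^{-1/2}L_\pi\|_F^2=\sum_{j}\ \sum_{i,i':\ j\prec i,\ j\prec i'}B_{i,j}B_{i',j}(A^{-1})_{i,i'} .$$

In a uniformly random order, a term with $i,i'\ne j$ is present with probability $1/3$ if $i\ne i'$, and $1/2$ if $i=i'$. Hence

$$\mathbb EF=\frac\tau3+\frac16\sum_i(A^{-1})_{i,i}(B^2)_{i,i}.$$

We have $(A^{-1})_{i,i}\ge1$, $(B^2)_{i,i}=(A^2)_{i,i}-1\le\Lambda-1$, and $\operatorname{tr}B^2\le\Lambda\tau$. Therefore

$$\sum_i(A^{-1})_{i,i}(B^2)_{i,i}=\operatorname{tr}B^2+\sum_i\big((A^{-1})_{i,i}-1\big)(B^2)_{i,i}\le(2\Lambda-1)\tau ,$$

and $\mathbb EF\le(2\Lambda+1)\tau/6\le\Lambda\tau/2$.

Build the order from the front, each time choosing the next coordinate to minimize the conditional expectation of $F$. Given a prefix, each term is present with probability $0$, $1/3$, $1/2$ or $1$, so this takes polynomial time. The resulting order has $\gamma_\pi\le\Lambda\tau/2$. By Lemma 3.1(i), (4.7) and the convexity of the exponential,

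$$\|C_\pi\|_A^{-2}=1+\frac1{\gamma_\pi}\ge1+\frac{e^{\mathcal R^*}-1}{n\Lambda}\ge e^{\mathcal R^*/(n\Lambda)} .$$

Taking logarithms completes the proof. ∎

**REMARK 3.** By Markov's inequality, a single uniformly random order has rate at least $\mathcal R^*(A)/(4n^2)$ with probability at least $1/2$. Unless P = NP, no deterministic polynomial-time ordering rule improves this approximation guarantee by a power of $n$.

### 4.3. The Best Order for Irreducible M-Matrices

We return to the class studied in [6], where $A_{i,j}\le0$ for $i\ne j$ and the graph $\mathcal G$ of $A$ is connected. Here a combinatorial description is possible for every graph.

#### 4.3.1. Definition & Properties

We regard an edge traversed in both directions as a cycle of length two. A step from $i$ to $j$ along a cycle is *forward* if $i\prec j$, and *backward* otherwise.

**DEFINITION 4.6 (Imbalance).** *The imbalance $r(\pi)$ is the maximum, over all cycles of $\mathcal G$ and both directions of traversal, of the length of the cycle divided by its number of backward steps.*

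We have $r(\pi)\ge2$, with equality exactly when all cycles are balanced, as in a consistent order.

The *circular chromatic number* $\chi_c$ is the least circumference of a circle on which the vertices can be placed with adjacent vertices at distance at least one. Its ceiling is the chromatic number. Goddyn, Tarsi and Zhang [5] proved that $\chi_c$ is the minimum imbalance of an acyclic orientation, that is,

$$\min_\pi r(\pi)=\chi_c(\mathcal G). \tag{4.8}$$

Such cycle ratios also govern scheduling by edge reversal [1] and the gain in accuracy of waveform Gauss–Seidel [9]. The latter is close to the weak-coupling limit used below.

#### 4.3.2. Convergence Rates

**THEOREM 4.7.** *Suppose Assumption 1 holds and $A$ is an irreducible M-matrix. Let $\lambda=\rho(C_\pi)$ and $r=r(\pi)$, and let $b$ be the smallest modulus of a nonzero off-diagonal entry. Then*

$$(1-\mu)\big(\lambda^{-1/r}+\lambda^{-(r-1)/r}\big)\ge2 \tag{4.9}$$

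*and*

$$b^{\,r/(r-1)}\le\lambda\le(1-\mu)^{r/(r-1)}. \tag{4.10}$$

*Proof.* Write $L=L_\pi$ and $B=I-A$. The matrix $C_\pi=\sum_{j\ge0}L^jL^T$ is nonnegative and has positive trace, so $0<\lambda<1$. A nonnegative Perron vector of $C_\pi$ is fixed by the irreducible nonnegative matrix $Y=L+\lambda^{-1}L^T$. Hence $\rho(Y)=1$, as in [6].

There are real numbers $\theta_i$ such that

$$\frac1r\le\theta_j-\theta_i\le1-\frac1r\qquad\text{for every edge with }i\prec j .$$

Indeed, give forward steps length $1-1/r$ and backward steps length $-1/r$. At least a fraction $1/r$ of the steps of every cycle are forward, so there is no negative cycle. Shortest path distances from a fixed vertex give the required numbers.

Let $Y'_{i,j}=\lambda^{-\theta_i}Y_{i,j}\lambda^{\theta_j}$. For an edge with $i\prec j$ and $s=\theta_j-\theta_i$, convexity in $s$ gives

$$Y'_{i,j}+Y'_{j,i}=B_{i,j}\big(\lambda^{s-1}+\lambda^{-s}\big)\le B_{i,j}\big(\lambda^{-1/r}+\lambda^{-(r-1)/r}\big).$$

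Since $Y'$ has eigenvalue 1, the largest eigenvalue of $Y'+Y'^T$ is at least 2. Monotonicity of the Perron root and $\rho(B)=1-\mu$ prove (4.9). The upper bound in (4.10) follows because $\lambda^{-1/r}\le\lambda^{-(r-1)/r}$.

Finally, take a cycle in which a fraction $(r-1)/r$ of the steps are forward. The geometric mean of the entries of $Y$ along it is at least $b\lambda^{-(r-1)/r}$ and at most $\rho(Y)=1$. This is the lower bound. ∎

**REMARK 4.** At $r=2$, inequality (4.9) reads $\lambda\le(1-\mu)^2$. As $r\to\infty$, it becomes $\lambda\le(1-\mu)/(1+\mu)$. It thus interpolates between the two bounds of [6, Theorem 4.10].

**COROLLARY 4.8.** *Let $\mathcal G$ be a connected graph on $n\ge2$ vertices. Over the M-matrices with graph $\mathcal G$ that satisfy Assumption 1,*

$$\inf_A\ \frac{\mathcal R^*(A)}{\nu_n\,\overline{\mathcal R}(R)}=\frac{\chi_c}{\chi_c-1}.$$

*Any order of imbalance $\chi_c$ achieves this guarantee for all these matrices simultaneously, and no other order does.*

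*Proof.* The denominator equals $-\log(1-\mu)$. By (4.10), every order satisfies

$$\frac{\mathcal R(C_\pi)}{-\log(1-\mu)}\ge\frac{r(\pi)}{r(\pi)-1}.$$

Now take $A=I-bB_0$, where $B_0$ is the adjacency matrix of $\mathcal G$. Then $1-\mu=b\rho(B_0)$, and (4.10) shows that the left side tends to the right side as $b\to0$. There are finitely many orders, so (4.8) completes the proof. ∎

## 5. Conclusion

We showed that deciding whether some cyclic order outperforms RCD is NP-complete. The best rate can be approximated within a factor $2n^2$ but, unless P = NP, not within $n^{2-\epsilon}$. For M-matrices, the improvement guaranteed by the best order is determined by the circular chromatic number, with consistent orders as the case $\chi_c=2$. The hard instances are dense and have polynomially large condition numbers. We have not determined the approximability of the best order for general sparse or well-conditioned Hessians.

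## Appendix A. Proof of Lemma 3.1

We drop the subscript $\pi$ and put $M=I-L$. Then

$$C=I-M^{-1}A,\qquad M+M^T=I+A,\qquad MM^T=A+LL^T .$$

(i) The first two identities give $\|Cx\|_A^2=\|x\|_A^2-\|M^{-1}Ax\|^2$. Consequently, $1-\|C\|_A^2=\|A^{-1/2}M\|^{-2}$. The third gives $\|A^{-1/2}M\|^2=1+\gamma$.

(ii) We have

$$(I+C)(I-C)^{-1}=2A^{-1}M-I=A^{-1}(I+L^T-L),$$

which is similar to $A^{-1}+W$. Since $W$ is real and skew-symmetric, it has zero trace, and a unit eigenvector $x$ for $\xi$ satisfies $\operatorname{Re}\xi=x^*A^{-1}x\in(0,1/\mu]$. The formula for $1-|\lambda|^2$ follows from $\lambda=(\xi-1)/(\xi+1)$.

(iii) Choose a unitary basis in which $A^{-1}+W=D+U$, with $D$ diagonal and $U$ strictly upper triangular. Taking Hermitian and skew-Hermitian parts in this basis gives

$$A^{-1}=\operatorname{Re}D+\tfrac12(U+U^*),\qquad W=\mathrm i\operatorname{Im}D+\tfrac12(U-U^*).$$

Apply the dyadic splitting to $\frac12(U-U^*)$. Each level is block diagonal, and its nonzero blocks have the form

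$$\begin{bmatrix}0&V\\-V^*&0\end{bmatrix},$$

where $V$ is a submatrix of $A^{-1}$ in this basis. Each level therefore has norm at most $1/\mu$. Summing over the levels gives $\|W\|\le\max|\operatorname{Im}\xi|+d/\mu$. ∎
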